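# Synchronous Counting with Constant Hardware per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous 2-counting, $n$ state machines driven by a common clock must come to agree on the parity of the round number, from any initial state and despite Byzantine faults. Published deterministic solutions for a linear number of faults use a complete network, and the memory of a node grows with $n$.

We show that both the number of links and the memory of a node can be constant, if a few correct nodes may fail to count. Such exceptions are unavoidable at bounded degree. For every $\varepsilon>0$ and every $n$, we construct a network whose degree and number of states per node depend only on $\varepsilon$. For any fixed set of $f\le(1/3-\varepsilon)n$ Byzantine nodes, all but $\varepsilon f$ correct nodes count in agreement after polynomially many rounds. In a complete network with $n\ge Cf$ nodes, where $C$ is an absolute constant, the construction also gives a counter with exactly two states per node and no exceptions. Both algorithms are deterministic. The constants, including the degree of the polynomial, are very large.

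The proof combines self-simulation with gap amplification. It lets a bounded-degree network simulate a single leader that never fails.

## 1 Introduction

**Synchronous Counting.** Each of $n$ nodes is a finite state machine. At every clock pulse it looks at the states of its neighbours and changes its own state. The initial states are arbitrary, and $f$ nodes are Byzantine: they may show anything to anyone. The correct nodes must eventually output $0,1,0,1,\dots$ in unison.

Dolev et al. [1] asked whether this can be done with simple deterministic hardware. For $f=1$ they found, by computer search, algorithms that fit in small lookup tables. Three states per node are enough if $n\ge4$, and two states are enough if $n\ge6$. They left $f>1$ open.

**State of the Art.** Lenzen, Rybicki and Suomela [2] tolerate any $f<n/3$ with $O(\log^2 f)$ bits per node and stabilisation time $O(f)$. To our knowledge, this is the best published space bound for deterministic counters.

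Memory is only part of the hardware cost, however. In a complete network, even a one-bit node needs $n-1$ incoming links and the logic to process them. If every correct node has to count, the network must be $(2f+1)$-connected [1], so it has $\Omega(nf)$ links.

For consensus, the usual way around this obstacle is *almost-everywhere* agreement [6], which gives up on a few correct nodes. Bounded-degree networks can then tolerate linearly many faults [7, 8]. Those protocols assume a common starting round, and the resources of their nodes grow with $n$.

**Contributions.** We show that a lookup table of constant size at each node suffices for a linear number of faults.

**Theorem 1.** *There is an absolute constant $\alpha$ such that the following holds. For every $\varepsilon>0$ and every $n$, there are an $n$-node graph of maximum degree $O_\varepsilon(1)$ and a deterministic algorithm on it with $O_\varepsilon(1)$ states per node, with this guarantee. For every set $F$ of at most $(1/3-\varepsilon)n$ faulty nodes, there is a set of at most $\varepsilon|F|$ correct nodes such that, in every execution, all other correct nodes count modulo 2 from round $O_\varepsilon(n^\alpha)$ on.*

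The whole counter is thus a circuit with $O_\varepsilon(n)$ gates and wires. The fraction $1/3$ is best possible. In a complete network, one majority vote would remove the exceptions, and exact counting requires $f<n/3$ [1].

The same construction determines the exact number of states in the original model of [1], whenever $n/f$ exceeds a constant.

**Theorem 2.** *There is a constant $C$ such that, for all $f\ge1$ and $n\ge Cf$, the complete network on $n$ nodes has a deterministic 2-counting algorithm that tolerates $f$ faults, uses two states per node, and stabilises at all correct nodes in $O(f^C)$ rounds.*

In both theorems the set of faulty nodes does not change over time, and different nodes may have different tables. In Theorem 1 we choose the graph. The algorithms are slower than that of [2], and their constants are far too large for practical use.

**Approach.** Counting is trivial if there is a leader that cannot fail, so we simulate one. The main step turns an $N$-node network into an $MN$-node network that simulates it, where $M$ is a constant. This step has three properties:

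1. The bounds on the degree and on the circuit size of a node stay the same.
2. The fraction of simulated nodes that fail is at most half the fraction of simulating nodes that fail.
3. The simulation is self-stabilising.

We apply the step $\log_M n$ times, starting from a single node.

**Structure.** Section 2 discusses related work, and Section 3 gives the model. Section 4 states the main step and derives the virtual leader. Sections 5–7 prove the main step, treating communication, time and memory in turn. Section 8 proves Theorems 1 and 2.

## 2 Related Work

**Algorithms for Synchronous Counting.** Dolev and Hoch [3] gave a deterministic counter with optimal resilience and linear stabilisation time. Recursive constructions reduced the state and message sizes to polylogarithmically many bits [2, 4]. Lenzen and Loss [5] made the stabilisation time linear in the actual number of faults. All of these use a complete network.

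In [2] there is also a variant in which a node queries only polylogarithmically many others. It needs either random bits or faults chosen independently of the algorithm. With random bits, two states suffice for $f<n/3$, with an exponential bound on the expected stabilisation time [1].

**Sparse Networks.** Dwork et al. [6] introduced almost-everywhere agreement, and Upfal [7] tolerated linearly many faults on expanders. Bafna and Minzer [8] obtained almost-everywhere transmission at constant degree with polylogarithmic work. They replace nodes by clouds and use Upfal's protocol in the innermost clouds, and we use his protocol in the same way. Their composition loses fault tolerance and is applied a constant number of times. We need an unbounded number of levels, so our step must not lose any.

**Self-Simulation and Gap Amplification.** The idea of a hierarchy in which constant-size machines simulate other such machines is due to Gács [11], who used it against random noise in cellular automata. Computing on encoded data is also central to fault-tolerant circuits [12, 13]. Our way of reducing the fraction of faults adapts Dinur's graph powering [9], with walks of random length as in Radhakrishnan and Sudan [10]. We also use committees in the style of Bracha [14], and the trimming of extreme values from approximate agreement [15].

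## 3 Problem Formulation

We write $[k]=\{0,\dots,k-1\}$.

**Algorithms and Executions.** An algorithm on a graph gives each node a finite set of states, a map from states to outputs in $\{0,1\}$, and a transition function. In each round, a correct node applies its transition function to its own state and the states shown by its neighbours. Correct nodes show their true states. Nodes in the fault set $F$ show arbitrary states, possibly different ones to different neighbours. The initial states are arbitrary, but the transition functions of correct nodes cannot be corrupted.

A set of nodes *counts from round $t$* if there is a bit $y$ such that each of them outputs $r+y \bmod 2$ in every round $r\ge t$.

**Standard Tools.** We use four known facts.

*Expanders* [9, 16]. For each $\lambda>0$ there is a $\delta$ such that, for every $N\ge1$, some $\delta$-regular multigraph on $N$ vertices is a $\lambda$-expander. This means that its random-walk matrix has norm at most $\lambda$ on functions of mean zero. A *dart* is an edge with a direction; a loop counts as one dart. In a $\lambda$-expander, the number of darts inside a set $Y$ is at most
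$$\delta|Y|\,(|Y|/N+\lambda).\tag{1}$$

*Agreement in complete networks.* If fewer than a third of the nodes are faulty, there are deterministic finite-state algorithms for binary consensus [17] and for self-stabilising counting with any modulus [3; 1, Corollary 1]. The result of binary consensus is the input of some correct node.

For $m$ nodes and at most $b<m/4$ faults, we use the *phase queen* algorithm [18]. It has one phase for each node $q$. In this phase, every node first replaces its bit by the majority of the bits it sees. Unless it saw that value more than $m/2+b$ times, it then adopts the new bit of $q$. The correct nodes agree after the phase of a correct $q$, and once they agree their bits never change. This holds however ties are broken.

*Codes.* For even $m$ and $a=\lceil\log_2m\rceil$, a Reed–Solomon code encodes $am/2$ bits as $m$ symbols of $a$ bits and corrects up to $m/4$ wrong symbols.

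*Tables* [19]. Every Boolean function of $\ell$ variables has a circuit with $O(2^\ell/\ell)$ gates.

## 4 A Virtual Leader

Simulated nodes will not take their steps at the same time, as this would already require a global counter. We therefore work in a weaker model, which the simulation preserves.

**Loose Networks.** A *loose network* is a graph in which each node has a state and a transition circuit of NAND gates. The state is a bit string, and its first three bits are the *output bits*. The arguments of the circuit are:

- the node's own state;
- one *input bit*;
- for each neighbour, a *reading* of its state and one further bit, called the *twist*.

The network has *size* at most $S$ if every node has at most $S$ state bits and at most $S$ gates.

A *run* with period $P$, start $t_0$ and fault set $F$ gives each node $v\notin F$ a real offset $\tau_v$ and a *sign* $\sigma_v\in\{0,1\}$. The node knows neither. It takes steps at the times $\tau_v+jP$, $j\in\mathbb Z$. Its state at time $t$ is the result of its last step at or before $t$.

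Steps before $t_0$ have arbitrary results. In a step at time $t\ge t_0$, node $v$ applies its circuit. Its input bit is arbitrary, as are the readings and twists of faulty neighbours. For a correct neighbour $u$:

- the twist is $\sigma_u\oplus\sigma_v$;
- each bit of the reading equals the corresponding state bit of $u$ at some time in $[t-2P,t)$.

The *absolute value* of a bit $x$ held at $v$ is $x\oplus\sigma_v$. In our applications, the sign of a node is its private opinion on which rounds are even. Agreeing on an absolute value then amounts to counting.

**Tracking.** Suppose that each node of a loose network $\mathbf B$ is assigned a *parent* in a loose network $\mathbf A$. Consider a run of $\mathbf A$ with start $t_1$. A run of $\mathbf B$ *tracks it outside $W$ with lag $T$* if the following hold for all $t\ge t_1$.

- **(In)** The input of any step at time $t$ of a correct node of $\mathbf A$ has the same absolute value as the input of some step in $[t-T,t]$ of a correct node of $\mathbf B$.
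- **(Out)** Each node $x\notin W$ of $\mathbf B$ is correct and has a correct parent. Each output bit of $x$ at time $t$ has the absolute value that the same output bit of its parent has at some time in $[t-T,t]$.

Let $\varepsilon_0=1/160000$. The following lemma is the main step.

**Lemma 1.** *There are constants $\Delta$ and $M\ge2$ such that, for every sufficiently large $S$, there are $\Lambda,c_0\ge2$ with the following property. For every $N$-node loose network $\mathbf A$ of degree at most $\Delta$ and size at most $S$, there is an $MN$-node loose network $\mathbf A'$ with the same two bounds. Each node of $\mathbf A$ is the parent of $M$ nodes of $\mathbf A'$.*

*For every set $F$ of at most $\varepsilon_0MN$ nodes of $\mathbf A'$, there are sets $F^*$ and $W'$ with*
$$|F^*|\le |F|/(2M),\qquad |W'|\le c_0|F|,$$
*such that the following holds. Every run of $\mathbf A'$ with period $P$, start $t_0$ and fault set $F$ tracks, outside $W'$ and with lag $\Lambda P$, a run of $\mathbf A$ with period $\Lambda P$, start $t_0+c_0\Lambda P$ and fault set $F^*$.*

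**Theorem 3.** *Let $\mathbf L$ be a loose network with one node. There are constants $S,\Lambda,c$ and loose networks $\mathbf L_k$, $k\ge0$, with $M^k$ nodes, degree at most $\Delta$ and size at most $S$, with the following property.*

*For every set $F$ of at most $\varepsilon_0M^k$ nodes there is a set $W$ with $|W|\le c|F|$ such that every run of $\mathbf L_k$ with period $P$, start $0$ and fault set $F$ tracks a fault-free run of $\mathbf L$ outside $W$. This run has period $T=\Lambda^kP$ and start $cT$, and the lag is $2T$.*

*Proof.* Take $S$ large enough for Lemma 1 and at least the size of $\mathbf L$. Put $\mathbf L_0=\mathbf L$ and $\mathbf L_k=\mathbf L_{k-1}'$. A run of $\mathbf L_k$ yields runs of $\mathbf L_{k-1},\dots,\mathbf L_0$ in turn, since the fraction of faulty nodes stays at most $\varepsilon_0$. In particular, the single node of $\mathbf L_0$ is correct.

Let $W$ consist of $W'$ and the children of the exceptional nodes of $\mathbf L_{k-1}$. By induction,
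$$|W|\le c_0|F|+M\cdot2c_0|F^*|\le2c_0|F|.$$
The lags add up to at most $2T$, and all the runs start by time $2c_0T$. Hence (In) and (Out) compose for $t\ge(2c_0+2)T$, and we can take $c=2c_0+2$. ∎

Sections 5–7 prove Lemma 1. We rescale time so that $P=1$. The constants are fixed in this order:
$$\delta,\Delta,d,\kappa;\qquad D;\qquad M;\qquad m,b,R,Q;\qquad S;\qquad K,\Lambda,c_0.$$
None of them depends on $N$. A bit pattern that encodes no legal value of a register is treated as a default value.

## 5 Communication

### 5.1 Clouds and Committees

Let $\delta$ be a degree for which $1/20$-expanders of all sizes exist, and put $\Delta=\delta+1$.

Add loops to the graph of $\mathbf A$ until it is $(\Delta+1)$-regular, so that every node has a loop. Then add a $\delta$-regular $1/20$-expander on the same nodes. The resulting multigraph $H$ has degree $d=\Delta+1+\delta$. On functions of mean zero, its random-walk matrix $\Pi$ has norm at most $\mu=(\Delta+1+\delta/20)/d<1$. Put $\kappa=3/(1-\mu)$.

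We choose $D$ in Lemma 3. The constant $M$ will be a large multiple of $100Dd^{2D}$.

**The Graph of $\mathbf A'$.** Each node $X$ of $\mathbf A$ is the parent of a *cloud* $\{X\}\times[M]$. Every cloud carries a copy of a fixed $\delta$-regular $1/20$-expander.

For each $h\in\{1,\dots,2D-1\}$ and each walk of length $h$ in $H$, join the clouds of the two ends of the walk by $M/(4Dd^h)$ *cross edges*. A cloud receives $M/(2D)$ endpoints for each $h$, so we can make all endpoints distinct. The degree of $\mathbf A'$ is then at most $\Delta$.

**Committees.** A node $A$ of $\mathbf A$ is simulated by a *committee*. Its *members* are the triples $(w,\ell,j)$, where $w$ is a walk of length $D$ from $A$, $\ell\in[D]$, and $j\in[M]$. The first $\ell$ steps of $w$ form the member's *route*. If the route ends at $X$, the member is run by the node $(X,j)$, its *host*.

A committee has $m=Dd^DM$ members, and each node hosts $m/M$ members. Put $b=m/100$.

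### 5.2 Cores

Let $Y$ be a subset of a cloud. If $|Y|>M/20$, let $\operatorname{core}(Y)$ be empty. Otherwise, delete $Y$ from the cloud, and then repeatedly delete any vertex that has at least $\delta/5$ darts to deleted vertices. What remains is $\operatorname{core}(Y)$. The next lemma follows Upfal [7].

**Lemma 2.** *At most $20|Y|$ vertices of the cloud lie outside $\operatorname{core}(Y)$. For any $Y$ and $Y'$, the set $\operatorname{core}(Y)\cap\operatorname{core}(Y')$ is empty or induces a connected graph.*

*Proof.* The first claim is trivial unless $0<|Y|\le M/20$. In that case, suppose the deleted set $Z$ reaches size $2|Y|$. Counting both directions, at least $2|Y|\delta/5=\delta|Z|/5$ darts lie inside $Z$. But (1) allows at most $3\delta|Z|/20$.

Every vertex in the intersection of two cores has more than $3\delta/5$ darts into that intersection. By (1), each component of the intersection has more than $M/2$ vertices. Hence there is at most one component. ∎

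Fix $F$ with $|F|\le\varepsilon_0MN$. Call a node *safe* if it lies in $\operatorname{core}(Y)$, where $Y$ is the set of faulty nodes in its cloud. Safe nodes are correct. The fraction $z$ of unsafe nodes satisfies
$$z\le 20|F|/(MN)\le1/8000.$$

### 5.3 Reducing the Fraction of Faults

Let $e$ be a dart of $H$ from $A$ to $B$. Let $p$ and $q$ be members of the committees of $A$ and $B$, respectively. The reversed route of $p$, the dart $e$ and the route of $q$ together form a walk of length at most $2D-1$.

The *channel* $(e,p,q)$ uses one cross edge of this walk. We select it by reducing the third coordinate of $p$ modulo the number of these edges, which divides $M$. The channel is *intact* if the hosts of $p$ and $q$ and both ends of the cross edge are safe. Otherwise it is *broken*.

Put $\eta=1/400$. Let $U$ be the set of darts $e$ for which more than an $\eta$ fraction of the channels $(e,p,q)$ are broken. Let $F^*$ be the set of nodes of $\mathbf A$ with an outgoing dart in $U$.

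**Lemma 3.** *If $D$ is a sufficiently large absolute constant, then $|F^*|\le|F|/(2M)$.*

*Proof.* Let $u=|U|/(dN)$. Choose a channel $(e,p,q)$ uniformly at random. With probability at least $\eta u$, it is broken and $e\in U$. We bound this probability from above. Inner products are taken with respect to the uniform distribution on nodes.

*Hosts.* Let $\chi(A)$ be the fraction of the darts out of $A$ that lie in $U$. Let $\zeta(X)$ be the fraction of unsafe nodes in the cloud of $X$. These functions take values in $[0,1]$ and have means $u$ and $z$. The probability that $e\in U$ and the host of $p$ is unsafe is
$$\frac1D\sum_{\ell\in[D]}\langle\chi,\Pi^\ell\zeta\rangle\le\frac1D\sum_{\ell\in[D]}\bigl(uz+\mu^\ell\sqrt{uz}\bigr)\le uz+\frac{\kappa\sqrt{uz}}D.$$
The same bound holds for $q$.

*Cross edges.* Take a uniformly random walk of length $h$. Let $\beta$ be the fraction of its cross edges that have an unsafe end, and put $\beta_h=\mathbb E\beta$. There are $MN/(4D)$ cross edges for each length, and no two cross edges share a node. Therefore $\sum_h\beta_h\le4Dz$.

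Let $Y$ be the number of steps of the walk that lie in $U$. Then $\mathbb EY=hu$. By the same spectral bound, the indicators of steps $i<i'$ have covariance at most $\mu^{i'-i-1}u$. Hence $\operatorname{Var}Y\le\kappa hu$, and the Cauchy–Schwarz inequality gives
$$\mathbb E[\beta Y]\le hu\beta_h+\sqrt{\kappa hu\beta_h}.$$

Now condition on the route lengths $\ell$ and $\ell'$ of $p$ and $q$. The walk of the channel is uniform among walks of length $\ell+1+\ell'$, and $e$ is its step number $\ell+1$. The cross edge is uniform among those of the walk. So the probability that $e\in U$ and the cross edge has an unsafe end is at most
$$\frac1{D^2}\sum_{h=1}^{2D-1}\Bigl(hu\beta_h+\sqrt{\kappa hu\beta_h}\Bigr)\le8uz+4\sqrt{\kappa uz/D}.$$

*Conclusion.* Adding the three bounds gives
$$\eta u\le10uz+6\kappa\sqrt{uz/D}.$$
Since $10z\le\eta/2$, we get $u\le144\kappa^2z/(\eta^2D)$. Thus
$$|F^*|\le dNu\le\frac{2880\,d\kappa^2}{\eta^2D}\cdot\frac{|F|}M,$$
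and any $D\ge5760\,d\kappa^2/\eta^2$ will do. ∎

### 5.4 Wires

Say that $B$ is *near* $A$ if $B=A$ or $B$ is a neighbour of $A$ in $\mathbf A$. For each such pair, fix a dart $e$ from $A$ to $B$. A member $q$ of the committee of $B$ is *linked to $A$* if more than $3/4$ of the $m$ channels $(e,p,q)$ are intact. A member of the committee of $A$ is *loyal* if it is linked to $A$.

If $A\notin F^*$, then in each committee near $A$ at most $4\eta m=b$ members are not linked to $A$. In particular, at most $b$ members of the committee of $A$ are disloyal.

A *wire* carries one state bit, its source, to another node through a system of registers. It is *sound with delay $R$* if the value found on it in any step at time $t\ge t_0+R$ is a value that the source had during $[t-R,t)$. A *signed* wire gives the same guarantee for absolute values. Since the source is a single bit, soundness only has to be checked when the source is constant on that interval.

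**Lemma 4.** *For each $A$, and any members $q,q'$ of committees near $A$, we can build a wire and a signed wire from $q$ to $q'$. Both are sound with delay $R$ whenever $q$ and $q'$ are linked to $A$. The integer $R$, and the bound on the number of registers and gates that a node needs for all these wires, depend only on $D$ and $M$.*

*Proof.* First consider two nodes $x$ and $y$ of one cloud. Relay the bit from $x$ to $y$ along every simple path in the cloud, with separate registers for each path. For a signed wire, add the twist at each hop, which preserves the absolute value. A hop between correct nodes takes at most three time units.

Node $y$ looks for a set $Y'$ such that $x,y\in\operatorname{core}(Y')$ and all paths within $\operatorname{core}(Y')$ deliver the same bit. It takes that bit, or $0$ if there is no such set.

Suppose that $x$ and $y$ are safe and the source has been constant for long enough. Then the true fault set $Y$ of the cloud is a valid choice of $Y'$. For any valid choice, Lemma 2 gives a path within both $\operatorname{core}(Y)$ and $\operatorname{core}(Y')$. This path delivers the right bit, so the wire is sound.

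A channel carries a bit in either direction by a wire in one cloud, the cross edge, and a wire in the other cloud. This is sound if the channel is intact.

Finally, let $q$ send its bit over channels to the hosts of all $m$ members of the committee of $A$. They forward it over channels to $q'$, which takes the majority. If $q$ and $q'$ are linked to $A$, more than half of the $m$ copies travel on two intact channels.

The construction uses only clouds within distance $D$ of $A$ in $H$, which gives the bounds. ∎

Whenever the committee of $A$ obtains data from a committee near $A$, both requests and replies use the wires built for $A$.

## 6 Keeping Time in a Committee

Fix $A\notin F^*$. The simulated node must have an exact period. The faults must therefore be unable to make its committee drift, however slowly.

### 6.1 Clocks and Estimates

Put $\gamma=R+1$. Let $Q$ be a multiple of 4 with $Q\ge 1000(\gamma+(\Delta+1)m)$.

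Each member has a *clock* in $\mathbb Z_Q$. It increments the clock in every step and occasionally adjusts it. Its *position* is its clock value minus the time of its last step, viewed as a point on the circle $\mathbb R/Q\mathbb Z$. The position moves only when the clock is adjusted.

A member sends its clock value $c$ to the whole committee on $Q$ wires, as the indicator vector of $\{c,\dots,c+Q/2-1\}$. A receiver decodes the start of the longest cyclic run of ones.

Suppose that every received bit comes from some clock value in an arc $[c_1,c_2]$ of length less than $Q/4$. Then the bits from $c_2$ to $c_1+Q/2-1$ are ones, and the bits from $c_2+Q/2$ to $c_1-1$ are zeros. So the decoded value lies in $[c_1,c_2]$.

If $p$ decodes the value $c'$ for $q$ at time $t$, we call $c'-t$ its *estimate* of $q$. Member $p$ knows the difference between each estimate and its own position, and it needs nothing more. For loyal $p$ and $q$ and $t\ge t_0+R$, the decoding gives:

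**(E)** If the position of $q$ stays in an arc $I$ of length at most $12\gamma$ during $[t-R,t)$, then the estimate is within distance $\gamma$ of $I$.

### 6.2 Adjusting the Clocks

A member chooses a *target* by one of two rules.

- **Gather.** If some arc of length $18\gamma$ contains at least $m-3b$ estimates, the target is a median of the estimates in that arc. Otherwise there is no target.
- **Follow $q$.** If some arc of length $14\gamma$ contains at least $m-b$ estimates, discard the first $b$ and the last $b$ estimates in it. Let $J$ be the subarc spanned by the rest. The target is the point of $J$ closest to the estimate of $q$. If there is no such arc, the target is the estimate of $q$.

To *move*, the member shifts its position towards the target the shorter way round, and stops at distance $\gamma$ from it. It stays where it is if it is already that close or has no target.

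The *clock program* has two stages for each member $q$ in turn. In the first stage $q$ gathers, and in the second all other members follow $q$. A stage lasts $R+4$ steps. The target is chosen in its first step, and the move is made two steps later.

Each member $p$ restarts the program every $\pi_p$ steps, using a private counter. The numbers $\pi_p$ are distinct primes, each exceeding the length of the program by at least $R+4$.

**Lemma 5.** *There is a real $\theta$ such that, from time $t_0+O(1)$ on, the clock of every loyal member at time $t$ is within $7\gamma$ of $t-\theta$ modulo $Q$.*

*Proof.* By the Chinese remainder theorem, at some time between $t_0+R+4$ and $t_0+O(1)$ all loyal members restart the program less than one time unit apart. During this pass, in each stage, all targets are chosen before anyone moves. They are also chosen at least $R$ time units after all earlier moves. So in this pass the estimates of loyal members have error at most $\gamma$.

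*Convergence.* Consider the two stages of a loyal member $q$. Let $y$ be the position of $q$ after it gathers. We claim that every loyal $p\ne q$ ends within $6\gamma$ of $y$. If $p$ finds no arc, it ends within $2\gamma$ of $y$.

Suppose that $p$ finds an arc. Let $Y$ be the set of loyal members other than $q$ whose estimates lie in this arc. Then $|Y|\ge m-2b-1\ge m-3b$. These members do not move in the first stage, so their estimates at $p$ and at $q$ differ by at most $2\gamma$. Hence $q$ found an arc too. Let $x$ be its target. All the points now under consideration lie on a half-circle, so we may order them.

Within the arc that $q$ chose, at least $(m-3b)/2-3b>b$ estimates of members of $Y$ lie weakly on each side of $x$. Thus the arc of $p$ contains more than $b$ estimates that are at most $x+2\gamma$, and more than $b$ that are at least $x-2\gamma$. It follows that $x$ is within $2\gamma$ of the trimmed arc $J$ of $p$.

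Now $y$ is within $\gamma$ of $x$, and the estimate of $q$ at $p$ is within $\gamma$ of $y$. That estimate is therefore within $4\gamma$ of $J$. So the target of $p$ is within $5\gamma$ of $y$, and the claim follows.

*Closure.* All loyal positions now lie in an arc $I$ of length $12\gamma$. We show by induction over the later moves that they stay in this same arc. Every later move uses estimates taken at least $R$ time units after the positions entered $I$. By (E), the estimates of all loyal members lie in the arc $I^+$ of length $14\gamma$ obtained by extending $I$ by $\gamma$ at each end.

In particular, the follow rule always finds an arc. Under either rule, the target lies between two estimates of loyal members in a short arc, and hence in $I^+$. A member that starts in $I$ and stops $\gamma$ short of a point of $I^+$ stays in $I$.

To finish, let $-\theta$ be the midpoint of $I$. ∎

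### 6.3 Rounds

Each member keeps a flag. If the flag is 0 and its clock is in $[0,Q/4)$, it *opens* a round and sets the flag. If the flag is 1 and its clock is in $[Q/2,3Q/4)$, it *closes* the round and clears the flag. By Lemma 5, after $O(1)$ time every loyal member opens round $i$ within $8\gamma$ of $\theta+iQ$ and closes it within $8\gamma$ of $\theta+iQ+Q/2$.

A member has $O(\log S)$ *public bits*, which are wired to the members of all nearby committees. It changes them only when it opens a round, and it records the values on its wires when it closes the round. The committee thereby becomes a synchronous complete network of $m$ nodes with at most $b$ faults.

In particular, it can run the phase queen algorithm. On signed wires, this algorithm reaches consensus on an absolute value, because it treats $0$ and $1$ symmetrically apart from ties.

The committee can also count its rounds modulo any power of two $K=S^{O(1)}$. As in [1, Section 3], it stacks $\log_2K$ self-stabilising 2-counters and advances each one only when those below it overflow. This stabilises in $O(K)$ rounds and costs $O(\log K)$ bits and gates per member, with constants depending on $m$.

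**Fetching.** Each member also holds an array of $a$-bit *cells*, where $a=\lceil\log_2m\rceil$, and its public bits include an address. A member cycles through the at most $(\Delta+1)m$ members of nearby committees, serving one in each step. It looks up the cell that this member requests and puts the content in a reply register, which is wired back.

Suppose that $p$ is a loyal member of the committee of $A$ and $q$ is linked to $A$. If the requested cell of $q$ does not change while a round of $p$ is open, then $p$ obtains its content in that round. This holds because $Q/2-16\gamma\ge2R+(\Delta+1)m+2$. Within a committee, rounds in which cells are written are not used for fetching.

## 7 Simulating a Node

### 7.1 Coded Memory

By padding, we may assume that each node of $\mathbf A$ has exactly $S$ state bits and $3S$ gates, the last $S$ of which give the new state. We also give it arguments for exactly $\Delta$ neighbours, with zeros for missing ones.

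The committee of $A$ keeps three strings:

- the *state*, of $S$ bits;
- the *work area*, with one bit for each argument and each gate, so $O(S)$ bits in total;
- the *circuit description*, which lists the two operands of every gate and has $O(S\log S)$ bits.

Each string is cut into blocks of $am/2$ bits. Each block is encoded with the Reed–Solomon code, and every member keeps one symbol of it in a cell. The cells for the circuit description are read-only and are built into the circuit of the host.

To *load* a block, a member fetches its $m$ symbols and decodes them.

To *store* a bit, each member loads the block that contains it and overwrites that bit with its own candidate. The committee then runs consensus on every bit of the block, and each member writes its symbol of the result. Afterwards the loyal members hold symbols of a single codeword, and the stored bit is the candidate of some loyal member. If they held symbols of a single codeword before, the other bits are unchanged.

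### 7.2 The Work Period

Each member $p$ has a public *reference bit* $r_p$, which it sends on signed wires. Driven by its round counter, the committee repeats the following *work period*, padded to a length $K$ that is a power of two.

1. Run consensus on the absolute value of the reference bits.
2. Store each argument of the circuit in the work area. Member $p$ obtains its candidate as follows.
   - For a state bit of $A$, it loads the bit.
   - For a state bit of a neighbour $B$, it loads the bit from the committee of $B$ in three consecutive rounds and takes the majority.
   - For the twist of $B$, it takes the majority of the reference bits received from the committee of $B$ and adds $r_p$.
   - For the input, it takes the current input bit of its host and adds $r_p$.
3. For each gate in order, load the addresses of its operands, load the operands, and store their NAND.
4. Spend one idle round. Then, for each state block, load its new bits from the work area, encode them and write the block once. Record the three new output bits, with $r_p$ added to each.

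Node $(X,j)$ takes its output bits from the record of one fixed member: a member of the committee of $X$ that has an empty route and third coordinate $j$.

The schedule is the same for all committees, and $K=S^{O(1)}$. Put $\Lambda=KQ$.

**Lemma 6.** *For suitable $M$ and all sufficiently large $S$, the network $\mathbf A'$ has size at most $S$.*

*Proof.* In this proof, the constants in $O(\cdot)$ are absolute, and $S$ is large compared with $m$.

The writable cells of a member hold $O(S/m)$ bits. A step involves at most one lookup and one write, so these cells need $O(S/m)$ gates.

The read-only cells form $a$ Boolean tables with $O(S\log S/(am))$ entries each. The bound for tables in Section 3 saves a factor of order $\log S$. Together, these tables therefore also need $O(S/m)$ gates.

Everything else consists of objects whose size is independent of $S$, of $O(\log S)$ copies of such objects, and of arithmetic on $O(\log S)$-bit addresses and counters. This covers the wires, the clock program, consensus, coding and the schedule.

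A node hosts $m/M$ members. Its numbers of bits and gates are therefore at most
$$c_1S/M+c_2(\log S)^{c_3},$$
where $c_1$ and $c_3$ are absolute and $c_2$ depends only on $D$ and $M$. Choose $M\ge2c_1$, and then take $S$ large. ∎

*Proof of Lemma 1.* The degree, the size and $|F^*|$ have been bounded above. Let $W'$ be the union of the clouds that lie within distance $D$ in $H$ of a cloud containing a faulty node. Then $|W'|\le Md^{D+1}|F|$. If the cloud of $X$ is not in $W'$, all channels on darts out of $X$ are intact. In that case $X\notin F^*$ and all members of its committee are loyal.

It remains to define the run of $\mathbf A$. By Section 6, there is a time $t_0+O(\Lambda)$ by which every committee outside $F^*$ has completed a full work period with correct rounds and counters. From then on, its loyal members hold symbols of a single codeword for every block, except while that block is being written. Their reference bits never change again and have a common absolute value, which we take as the sign $\sigma_A$.

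Let $A$ take a step at time $\theta+iQ$ whenever $i$ is the idle round of part 4. The result of the step is the state written in that part. These steps are exactly $\Lambda$ apart. Each comes after the fetches in part 2 of its work period and before the writes in part 4. Earlier steps are given arbitrary results. Choose $c_0\ge Md^{D+1}$ so large that three further work periods pass before time $t_0+c_0\Lambda$.

Consider a step of $A\notin F^*$ at a time $t\ge t_0+c_0\Lambda$. Parts 3 and 4 apply the circuit of $A$ to the stored arguments, and each argument is the candidate of some loyal member $p$. The bits of the node's own state are correct. Arguments from neighbours in $F^*$ are allowed to be arbitrary. Let $B\notin F^*$ be a neighbour. All but at most $2b$ members of its committee are both loyal and linked to $A$.

*Twist.* Let $\sigma$ be the sign of the host of $p$. The majority of the reference bits received from $B$ is $\sigma_B\oplus\sigma$, while $r_p=\sigma_A\oplus\sigma$. Their sum is $\sigma_A\oplus\sigma_B$, as required.

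*Reading.* The loyal members of the committee of $B$ write a given state block once per work period, within a time interval of length $16\gamma$. The three fetches of $p$ are separated by gaps longer than $16\gamma$, so at most one of them meets such an interval. The other two decode correctly, and the majority agrees with at least one of these two.

At the time $t'\in(t-\Lambda,t)$ of such a fetch, the block holds bits of the state of $B$ at time $t'$ or at time $t'-\Lambda$. Both times lie in $[t-2\Lambda,t)$. Hence we have a run of $\mathbf A$ with period $\Lambda$.

*Tracking.* Adding $r_p$ converts a bit at the host into a bit at $A$ with the same absolute value, and conversely. The input is sampled during $(t-\Lambda,t)$, which gives (In). At any time, the record of a loyal member comes from the last step of $A$ or the step before it, which gives (Out). ∎

## 8 From Leaders to Counters

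### 8.1 Bounded Degree

*Proof of Theorem 1.* Apply Theorem 3 to a node $\mathbf L$ that sets its output bits to $0$ in every step. Let $k=\lfloor\log_Mn\rfloor$ and $N=M^k$, so that $N\le n<MN$.

**Panels.** Take a $\lambda$-expander on the $n$ physical nodes, where
$$\lambda^2=\varepsilon^2\min\{\varepsilon_0,\varepsilon/c\}/M.$$
Identify the nodes of $\mathbf L_k$ with $N$ of its vertices. The *panel* of such a node $A$ has one seat for each dart out of $A$, held by the physical node at the other end.

Let $F^*$ be the set of nodes $A$ for which at least a third of the seats are faulty. At such a node, the fraction of faulty seats exceeds $|F|/n$ by at least $\varepsilon$. Over all vertices of the expander, the squared deviations of this fraction from $|F|/n$ add up to at most $\lambda^2|F|$. Hence
$$|F^*|\le\lambda^2|F|/\varepsilon^2\le\min\{\varepsilon_0N,\ \varepsilon|F|/(cM)\}.$$

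Join two physical nodes if they hold seats in the same panel or in the panels of adjacent nodes. Also assign every physical node to one panel, at most $M$ to each, and join it to the holders of that panel's seats. All degrees are $O_\varepsilon(1)$.

**Algorithm.** Each panel runs a self-stabilising counter modulo a sufficiently large even constant $P$. Each seat of $A$ keeps a copy of the state of $A$.

When its counter is $0$, a seat determines the states of $A$ and of its neighbours by bitwise majority over their panels. As the twist of a neighbour $B$, it takes its own counter parity plus the majority of the counter parities in the panel of $B$. The panel runs consensus on all these bits and applies the circuit of $A$ with input $0$. The seats adopt the result when the counter reaches $P-1$. All of this uses $O_\varepsilon(1)$ states per node.

After $O_\varepsilon(1)$ rounds, the panels perform a run of $\mathbf L_k$ with period $P$ and fault set $F^*$. The sign $\sigma_A$ is defined by the condition that the counter of $A$ has parity $r+\sigma_A$ in round $r$.

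Let $W$ be the set given by Theorem 3. After a further $(c+3)\Lambda^kP$ rounds, the first output bit of every $A\notin W$ permanently has absolute value $\sigma$, the sign of the leader. At each correct seat of such an $A$, the sum of this bit and the counter parity in round $r$ is $r+\sigma \bmod 2$.

Each physical node takes the majority of these sums in its assigned panel, and outputs the complement in the next round. All correct nodes then count, apart from at most $M|W|\le Mc|F^*|\le\varepsilon|F|$ of them. Finally, $\Lambda^k\le n^\alpha$ for $\alpha=\log_M\Lambda$, which does not depend on $\varepsilon$. ∎

### 8.2 Two States

With two states, every correct node must eventually do nothing but alternate. The simulation must therefore switch itself off, and the faults must be unable to switch it off too early.

*Proof of Theorem 2.* Let $\mathbf L$ have output bits $o_0,o_1,o_2$ and repeat a cycle of 16 steps. It sets $o_0=0$ in every step. It sets $o_1=0$ in step 0, copies its input to $o_2$ in step 7, and sets $o_1=1$ in step 11. Apply Theorem 3, and take the least $k$ with
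$$M^k\ge(\Delta+1)f\max\{1/\varepsilon_0,3c\}.$$
Put $T=\Lambda^k$, which is polynomial in $f$.

**Roles.** Designate $6f+1$ physical nodes as *jurors*. For each node of $\mathbf L_k$, designate at most $S+2$ further physical nodes, called *machine nodes*. These hold its state bits, a *tick* and a *sensor*. Altogether this takes $O(f)$ nodes.

The normal transitions of the machine nodes are as follows.

- A tick complements itself.
- A sensor switches to the complement of the majority it sees among the jurors.
- A state bit follows the transition circuit. Each twist is the sum of the two ticks concerned, and the input is the sum of the sensor and the tick.

Declare a node of $\mathbf L_k$ faulty if one of its own machine nodes, or one of those of its neighbours, is faulty. There are at most $(\Delta+1)f$ such nodes. For any other node, all its machine nodes see the same circuit arguments.

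Define the *phase* of a bit $x$ in round $r$ as $x+r\bmod2$. The normal transitions give a run of $\mathbf L_k$ with period 1, in which the sign of a node is the phase of its tick. The absolute value of an input is the phase of the jury majority that the sensor saw in the previous round. The set $W$ of Theorem 3 contains at most a third of the nodes of $\mathbf L_k$.

**Rules.** Each physical node finds the majority state $y$ among the jurors and counts the dissenters. It then applies the first rule that fits.

1. If there are at most $f$ dissenters, it switches to $1-y$. A juror also does so if there are at most $2f$.
2. A juror computes the *flag*, which is the majority of $o_0\oplus o_1$ over the nodes of $\mathbf L_k$. If the flag is 0, it complements its own state. If the flag is 1, it switches to the complement of the majority of $o_2\oplus\text{tick}$.
3. A machine node makes its normal transition.
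4. Any other node switches to $1-y$.

**Analysis.** Suppose some correct node sees at most $f$ dissenters in round $r$. Then every correct juror sees the same majority with at most $2f$ dissenters. So the correct jurors agree in round $r+1$. From then on all correct nodes apply rule 1, and they count from round $r+2$.

Assume, for a contradiction, that this does not happen in the first $(c+40)T$ rounds. During these rounds the correct machine nodes make only normal transitions. Their behaviour is thus an initial part of a run, and Theorem 3 applies. The leader takes step 0 of a cycle at some time $t\in[cT,(c+17)T]$.

Call a phase *dominant* if at least $3f+1$ correct jurors have it. At most one phase is dominant, and every correct node sees it as the majority. Rule 1 can move a juror only to a dominant phase.

By (Out), all correct jurors see flag 0 during $[t+2T,t+11T)$. In this interval, a dominant phase stays dominant. If there is none, no correct juror changes phase. Let $x$ be the absolute value of the input that the leader copies at time $t+7T$. By (In), $x$ is a majority phase seen by a correct sensor within this interval. So $1-x$ is not dominant at any time in the interval.

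During $[t+9T,t+16T)$, the bit $o_2$ has absolute value $x$ at all nodes outside $W$. Hence rule 2 either preserves the phase of a juror or changes it to $x$. By induction, $1-x$ does not become dominant during this time.

Finally, all correct jurors see flag 1 during $[t+13T,t+16T)$. After the first round of this interval they all have phase $x$, whichever rule they applied. Every correct node then sees at most $f$ dissenters, which is the desired contradiction. ∎

## 9 Conclusions

Almost-everywhere self-stabilising counting needs only a constant amount of hardware per node, even when nearly a third of the nodes are Byzantine. In a complete network, two states per node suffice for exact counting against a sufficiently small constant fraction of faults.

Two questions remain open. Our stabilisation time is a polynomial of large degree, while the lower bound inherited from consensus is linear [1]; we do not know whether linear time is possible with bounded degree and constant memory. We also do not know the smallest ratio $n/f$ for which two states suffice when $f$ is large.
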